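# Representing Kato–Jones Distributions Using the Fewest Symmetric Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many symmetric distributions, with arbitrary shapes and centres, must be mixed to produce one Kato–Jones distribution. The minimum is determined for all parameter values up to an absolute additive constant. For a given shape parameter $\rho$, its largest value is $\log_2\log\{e/(1-\rho)\}+O(1)$. This rises to $\log_2\{1/(1-\rho)\}+O(1)$ if the components must also be unimodal. When too few symmetric components are allowed, the best total variation error decays like $2^{-m}$ in their number $m$.

## 1. Introduction

A skewed cluster of circular data can be described by one skewed distribution or by several symmetric ones. The choice matters because mixture components are usually read as subpopulations. In an analysis of traffic counts, Nagasaki et al. (2022) described each rush hour by one distribution from the family of Kato and Jones (2015). To support this choice, they argued that an asymmetric member of the family is not a finite mixture of symmetric distributions. Their Theorem 1 assumes positive cosine moments and a rationality condition on the centres, and their Theorem 2 assumes wrapped Cauchy components.

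In this study we remove these restrictions and ask a quantitative question: how many symmetric components does one Kato–Jones component replace? We find this number, up to an additive constant, uniformly over the family. It is unbounded, and it can become exponentially larger when the components are required to be unimodal.

Mixtures of symmetric distributions have been studied from several viewpoints. Bordes et al. (2006) and Hunter et al. (2007) considered the identifiability of mixtures of translates of a single unknown symmetric distribution. Ma et al. (2024) bounded the number of Gaussian components needed to approximate a general Gaussian location mixture. The work closest to ours allows an arbitrary symmetric shape but only one component. Arias-Castro and Jiang (2021) determined the largest symmetric component of a density, and Martin and O'Bryant (2007) studied the largest symmetric subset of a set. However, we know of no earlier result giving the number of components when each has its own arbitrary shape. Our constructions borrow two tools from harmonic analysis, namely, a formula of Meisters (1971) and the averaging over random shifts of Meisters and Schmidt (1972).

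Section 2 defines the model and the quantities of interest. The numbers of components are given in Section 3, and approximation with fewer components is treated in Section 4. Section 5 compares the results with those of Nagasaki et al. (2022), and Section 6 gives concluding remarks. All proofs are in the Appendices.

## 2. Model

### 2.1. Definitions

The Kato–Jones density is
$$
g(\theta)=\frac1{2\pi}\left\{1+2\gamma\,\frac{\cos(\theta-\mu)-\rho\cos\lambda}{1+\rho^2-2\rho\cos(\theta-\mu-\lambda)}\right\},
$$
where $0\le\rho<1$, $-\pi<\mu,\lambda\le\pi$ and
$$
0\le\gamma\le\bar\gamma=\frac{1-\rho^2}{2(1-\rho\cos\lambda)}.
$$
Its circular skewness and kurtosis are $\bar\beta_2=\rho\gamma\sin\lambda$ and $\bar\alpha_2=\rho\gamma\cos\lambda$. The submodel $\gamma=\bar\gamma$ supplies the components of the identifiable mixture of Nagasaki et al. (2022). Every other member is a mixture of this submodel and the uniform distribution.

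A density $h$ is *symmetric* about $\xi$ if $h(\theta)=h(2\xi-\theta)$. It is *symmetric unimodal* if it is a nonincreasing function of the arc distance from $\xi$. Let $S(g)$ be the least $m$ for which
$$
g=\sum_{k=1}^m\pi_kh_k\quad\text{almost everywhere},
$$
with weights $\pi_k>0$ and symmetric densities $h_k$. Let $U(g)$ be the least $m$ when the $h_k$ are symmetric unimodal. If $\bar\beta_2=0$, then $S(g)=U(g)=1$, so we assume hereafter that $\bar\beta_2\ne0$.

### 2.2. Reparametrization

Put $\varepsilon=1-\rho$ and $x=\pm(\theta-\mu-\lambda)$. For one choice of sign,
$$
2\pi g=\frac{a_0\cos^2(x/2)+b\sin x+a_\pi\sin^2(x/2)}{\varepsilon^2+4\rho\sin^2(x/2)},\tag{1}
$$
where
$$
a_0=(1-\rho)(1-\rho+2\gamma\cos\lambda),\quad a_\pi=(1+\rho)(1+\rho-2\gamma\cos\lambda),\quad b=2\gamma|\sin\lambda|.
$$
Nonnegativity of (1) gives $a_0,a_\pi>0$ and $b^2\le a_0a_\pi$. Define
$$
\ell=\sqrt{\frac{a_0}{a_0+a_\pi}},\quad \tau=\frac{b\ell}{a_0},\quad L=\max(\ell,\varepsilon),\quad \Lambda=1+\frac{\log(L/\varepsilon)}{\log(e/\tau)}.
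$$
Then $\ell^2+\tau^2\le1$. For a sharply peaked density, $\varepsilon$ is the width of the peak, $\ell$ is the distance at which its tails reach the background level, and $\tau$ measures the asymmetry at that distance. If $\gamma=\bar\gamma$, substitution gives
$$
\ell^2+\tau^2=1,\qquad \frac\tau\ell=\frac{1+\rho}{1-\rho}\,\Bigl|\tan\frac\lambda2\Bigr|.\tag{2}
$$

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line. The constants implied by $O(\cdot)$ and $\asymp$ are also absolute.

## 3. Number of Components

### 3.1. Symmetric components

**Theorem 1.** *For every asymmetric Kato–Jones density,*
$$
S(g)=\log_2\Lambda+O(1).
$$

The proof is completed in Appendix D.1.

The iterated logarithm has a simple origin when $\ell$ and $\tau$ are of order one. At distance $x\gg\varepsilon$ from the peak, the even and odd parts of the density are then proportional to $x^{-2}$ and $x^{-1}$. In our construction, a component centred at distance $d$ accounts for the odd part roughly on $d<|x|<\sqrt d$. The centres therefore approach the peak by repeated squaring. The lower bound shows that no arrangement of centres, whatever its arithmetic structure, saves more than a bounded number of components.

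### 3.2. Symmetric unimodal components

Components that are to be interpreted as clusters should be unimodal. This requirement has a separate cost.

**Theorem 2.** *Let $\gamma=\bar\gamma$. Then $U(g)\le\log_2\Lambda+\log_2(1/L)+C$. If also $\bar\alpha_2\ge0$, then*
$$
U(g)=\log_2\Lambda+\log_2(1/L)+O(1).
$$

The proof is completed in Appendix D.2. The two theorems have the following consequences, which are derived in Appendix D.3.

**Corollary 1.**

(i) *If $\gamma=\bar\gamma$ and $0<|\lambda|\le\pi/2$, then*
$$
S(g)=\log_2\frac{\log(e+1/|\lambda|)}{\log\{e+(1-\rho)/|\lambda|\}}+O(1),\qquad
U(g)=S(g)+\log_2\Bigl(1+\frac{|\lambda|}{1-\rho}\Bigr)+O(1).
$$

(ii) *Over all Kato–Jones densities with a given $\rho\in(0,1)$,*
$$
\max S(g)=\log_2\log\frac e{1-\rho}+O(1),\qquad \max U(g)=\log_2\frac1{1-\rho}+O(1).
$$

Table 1 illustrates part (i). Its first row shows that $U$ can diverge while $S$ remains bounded.

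**Table 1.** Numbers of components, up to $O(1)$, for $\gamma=\bar\gamma$ as $\varepsilon=1-\rho\to0$.

| $\lambda$ | limit of $\gamma$ | $S(g)$ | $U(g)$ |
|---|---|---|---|
| $\pi/2$ | $0$ | bounded | $\log_2(1/\varepsilon)$ |
| $\varepsilon^{1/2}$ | $2/3$ | $\log_2\log(1/\varepsilon)$ | $\frac12\log_2(1/\varepsilon)+\log_2\log(1/\varepsilon)$ |
| $\varepsilon$ | $1$ | $\log_2\log(1/\varepsilon)$ | $\log_2\log(1/\varepsilon)$ |
| $\varepsilon^2$ | $1$ | bounded | bounded |

## 4. Approximation with Fewer Components

Next we consider the error that remains when the number of components is too small. Let $\Delta_m(g)$ be the infimum of the total variation distances from $g$ to mixtures of at most $m$ symmetric distributions.

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $C\le m\le\log_2\Lambda-C$,*
$$
\Delta_m(g)\asymp 2^{-m}\,|\bar\beta_2|\log\frac{\ell}{1-\rho}.
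$$

The proof is completed in Appendix D.4. Thus, up to a fixed factor, each additional component halves the error. This continues until $m$ is within a bounded distance of $S(g)$, at which value the error is exactly zero.

## 5. Comparison with Earlier Results

The representations counted above must violate the assumptions of Nagasaki et al. (2022, Theorem 1). In fact, either positivity of the cosine moments or commensurability of the centres is enough on its own to exclude a representation.

**Proposition 1.** *Suppose that an asymmetric Kato–Jones density is a finite mixture of densities $h_k$ symmetric about $\xi_k$. Then some $\xi_k-\xi_1$ is an irrational multiple of $\pi$. Moreover, $\int\cos\{p(\theta-\xi_k)\}h_k(\theta)\,d\theta<0$ for some $k$ and some $p\in\mathbb N$.*

Appendix D.5 gives the proof.

Nagasaki et al. (2022) found strong skewness difficult to fit with mixtures of standard symmetric distributions. When the shapes of the components are free, large counts occur only for weak skewness. Indeed, if $\Lambda>1$, then $\tau\varepsilon/L=b\varepsilon/a_0\ge b/3$, so Theorem 1 gives
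$$
S(g)\le\log_2\log(e/|\bar\beta_2|)+C.
$$
Their fitted morning and evening components have $(\rho,\lambda)\approx(0.727,-0.970)$ and $(0.197,1.190)$. With $\gamma=\bar\gamma$, these give $\Lambda\approx1.05$ and $\Lambda=1$, far from the regime in which $S$ diverges.

## 6. Conclusion

We determined, up to an absolute additive constant, the number of symmetric components needed to represent any Kato–Jones distribution. The order of the error with fewer components was also obtained. For unimodal components, we determined the worst case for each $\rho$ and the count on the submodel $\gamma=\bar\gamma$ with nonnegative kurtosis.

Two questions remain. Outside that submodel, we have only upper and lower bounds for $U(g)$. In addition, our upper bounds use a compactness argument, so the constants are not explicit and no numerical count is given for a particular fitted density.

## Appendix A. Preliminaries

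We absorb the weights into the components and define $S(f)$ and $U(f)$ for any $f\ge0$ by counting nonnegative summands. Both are subadditive. The even and odd parts of $f$ are written $f^{\rm ev}$ and $f^{\rm od}$. Constants $C_p$ depend only on $p$.

Put
$$
y=x/L,\quad P=2\pi/L,\quad \omega=\varepsilon/L,\quad \kappa=\ell/L,\quad \sigma(y)=(2/L)\sin(Ly/2).
$$
We work on the circle $\mathbb R/P\mathbb Z$, represented by $|y|\le P/2$. By (1),
$$
g\,dx=\frac{(a_0+a_\pi)L}{2\pi}F\,dy,\qquad
F=\frac{\kappa^2+\kappa\tau\sigma\sigma'+(1-2\ell^2)\sigma^2/4}{\omega^2+\rho\sigma^2}.\tag{3}
$$
Here $2|y|/\pi\le|\sigma|\le|y|$ and $|\sigma^{(p)}|\le L^{p-1}$ for $p\ge1$. We record three consequences.

**(F1)** If $\omega\le1/2$, then $\kappa=1$, $\rho\ge1/2$ and
$$
F(y)\le C(1+y^{-2}),\qquad |(F^{\rm od})'(y)|\le C\tau y^{-2},\qquad F^{\rm od}(y)\ge\frac\tau{3y}\ \text{ for }\omega\le y\le1.
$$

**(F2)** If $L\le1/2$, then $F=(1-2\ell^2)/(4\rho)+q$, where $|q^{(p)}(y)|\le C_p|y|^{-1-p}$ for $1\le|y|\le P/2$.

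**(F3)** Put $s=\tan(Ly/2)$, so that $s\ge L\ge\varepsilon$ for $y\ge2$. The function $F^{\rm od}$ is a positive multiple of $s/\{\varepsilon^2+(1+\rho)^2s^2\}$, so it decreases on $[2,P/2]$. If $\gamma=\bar\gamma$, then
$$
F=\frac{(\ell+\tau s)^2}{\varepsilon^2+(1+\rho)^2s^2},
$$
and $F'$ has the sign of $(\ell+\tau s)\{\tau\varepsilon^2-\ell(1+\rho)^2s\}$. Hence $F$ vanishes at $y_0=-(2/L)\arcsin\ell\in[-\pi,0]$ and decreases on $[-P/2,y_0]$. If also $\cos\lambda\ge0$, then (2) shows that $F$ is strictly decreasing on $[2,P/2]$.

## Appendix B. Lower Bound

**Lemma 1.** *For each $M\ge0$ there is $C_M$ with the following property. Let $0\le m\le\log_2\Lambda-C_M$. Let $h_0,\dots,h_m\ge0$ satisfy $\sum_kh_k\le F$, where $h_1,\dots,h_m$ are symmetric and $h_0\le M$ on $[-1,1]$. Then*
$$
\int\Bigl(F-\sum_{k=0}^mh_k\Bigr)\ge c\,\tau2^{-m}\log(1/\omega).
$$

*Proof.* We construct an odd test function that has a large integral against $F$ and small integrals against the components.

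Define $K$ by
$$
7\log K=2^{-m}\log(1/\omega)=2^{-m}(\Lambda-1)\log(e/\tau).
$$
By taking $C_M$ large, we may assume that $\omega\le1/2$, that $K\ge1/\tau$, and that $K$ exceeds any constant needed below. Set
$$
T_1=\tau,\qquad T_{k+1}=\frac{\tau T_k^2}{kK^2}.
$$
Then $T_{k+1}\le T_k/K^2$. Since $\sum_{n\ge1}2^{-n}\log n\le\log2$,
$$
\log(1/T_{k+1})\le2^k\log(2K^2/\tau^2)\le5\cdot2^k\log K.\tag{4}
$$

*Step 1: sorting the centres.* Write $h_k(y)=h_k(t_k-y)$ with $P/2\ge|t_1|\ge\dots\ge|t_m|$, and put $t_k=0$ for $k>m$. Let $i$ be the largest index with $|t_i|\ge T_i$, or $0$ if there is none. Let $j\ge i$ be the smallest index with $|t_{j+1}|<T_{j+2}$. Then $j\le m$ and
$$
|t_k|\ge T_i\ \ (k\le i),\qquad T_{k+1}\le|t_k|<T_k\ \ (i<k\le j),\qquad \sum_{k>j}|t_k|\le3T_{j+2}.
$$
Put $r=T_{j+1}/(8K)$. Then $r\ge\omega$ by (4), and
$$
\sum_{k>j}|t_k|\le192\tau r^2\le r/2.\tag{5}
$$

*Step 2: the test function.* For $i<k\le j$, let
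$$
\Gamma_k=\{nt_k:n\in\mathbb Z,\ |n|\le n_k\},\qquad n_k=\lfloor T_k/(8|t_k|)\rfloor.
$$
Let $\Gamma$ be the sumset of all the $\Gamma_k$. Let $\Gamma_{<k}$ and $\Gamma_{>k}$ be the sumsets over indices below and above $k$. Empty sumsets are $\{0\}$.

Two sums whose terms first differ at index $k$ differ by at least $T_{k+1}-\frac14\sum_{n>k}T_n\ge T_{k+1}/2$. Thus representations are unique, $\Gamma_{<k}$ is $T_k/2$-separated, and $\Gamma$ is $4Kr$-separated. Define
$$
\chi(y)=\operatorname{sgn}(y)\,1\{r\le|y|\le Kr\},\qquad \psi(y)=\sum_{w\in\Gamma}\chi(y-w).
$$
The function $\psi$ is odd, is supported in $[-1/2,1/2]$, and satisfies $|\psi|\le1$. Since $|\Gamma_k|\le T_k/(2T_{k+1})$,
$$
\|\chi\|_1|\Gamma_{>k}|\le2^{k-j}T_{k+1}\quad(i\le k\le j).\tag{6}
$$
In particular, $\|\psi\|_1\le T_{i+1}$.

By (F1), the term $w=0$ contributes at least $\frac23\tau\log K$ to $\int\psi F=\int\psi F^{\rm od}$. As $\chi$ is odd, a term $w\ne0$ contributes at most $C\tau(Kr)^2/w^2$ in absolute value. The separation of $\Gamma$ gives
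$$
\int\psi F\ge\tfrac23\tau\log K-C\tau.\tag{7}
$$

*Step 3: the components.* First, $|\int\psi h_0|\le MT_{i+1}\le M\tau$. For $k\ge1$, (F1) gives
$$
h_k(y)\le\min\{F(y),F(t_k-y)\}\le C(1+t_k^{-2}).\tag{8}
$$
Hence the indices $1\le k\le i$ contribute at most $CiT_{i+1}/T_i^2\le C\tau$ in total.

Now let $i<k\le j$. By symmetry, $\int\chi(y-w)h_k(y)\,dy$ changes sign when $w$ is replaced by $t_k-w$. All terms of $\int\psi h_k$ therefore cancel except those with
$$
w=w'-n_kt_k+w'',\qquad w'\in\Gamma_{<k},\quad w''\in\Gamma_{>k}.
$$
The support of such a term lies within $T_k/4$ of $w'$. We claim that $h_k\le C/(T_k^2+w'^2)$ on it.

- If $w'\ne0$, this follows from (F1), because $|w'|\ge T_k/2$.
- If $w'=0$ and $n_k\ge1$, then $n_k|t_k|\ge T_k/16$. The support is at distance at least $T_k/20$ from the origin, and (F1) applies again.
- If $w'=0$ and $n_k=0$, then $|t_k|>T_k/8$, and (8) applies.

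Summing over $w'$ and using (6), we obtain
$$
\Bigl|\int\psi h_k\Bigr|\le C2^{k-j}T_{k+1}/T_k^2\le C2^{k-j}\tau.
$$
These bounds sum to at most $C\tau$.

Finally, let $k>j$. Symmetry gives
$$
2\int\psi h_k=\int\{\psi(y)-\psi(y-t_k)\}h_k(y)\,dy.
$$
The difference vanishes except within $|t_k|$ of the points $w\pm r$ and $w\pm Kr$. By (5) and (F1), $F$ is there at most $C/r^2$ if $w=0$, and at most $C/w^2$ otherwise. Thus $|\int\psi h_k|\le C|t_k|/r^2$. By (5), these bounds also sum to at most $C\tau$.

Combining these estimates with (7),
$$
\int\Bigl(F-\sum_kh_k\Bigr)\ge\int\psi\Bigl(F-\sum_kh_k\Bigr)\ge\tfrac23\tau\log K-(C+M)\tau\ge\tfrac13\tau\log K.\qquad\square
$$

## Appendix C. Constructions

Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ between. Put $\zeta(y)=\vartheta(2-|y|)$. Let $B_d$ be the uniform density on $[-|d|,|d|]$. If $v$ is smooth, odd and compactly supported, then
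$$
h(y)=\frac1{|d|}\int_{|y-d|}^\infty v(t)\,dt\quad\text{satisfies}\quad h^{\rm od}=\operatorname{sgn}(d)\,B_d*v.\tag{9}
$$
This $h$ is smooth and symmetric about $d$. It is nonnegative and unimodal if $v\ge0$ on $(0,\infty)$.

### C.1. The formula of Meisters

The following is a form of the formula of Meisters (1971). A proof is included for completeness.

**Lemma 2.** *There is an integer $p_0$ such that, for every $d>0$, every smooth odd $u$ on $\mathbb R$ can be written as $B_d*u_1+B_{\sqrt2d}*u_2$, where $u_1,u_2$ are smooth and odd and*
$$
|u_k^{(p)}(y)|\le C\max_{0\le n\le p_0}\ \sup_{|z-y|\le Cd}d^n|u^{(p+n)}(z)|.
$$

*Proof.* By scaling, it suffices to find even compactly supported distributions with $B_1*E_1+B_{\sqrt2}*E_2=\delta_0$, since such distributions have finite order.

We have $|\sin(\sqrt2\pi n)|\ge c/|n|$ for integers $n\ne0$. Division of Fourier coefficients therefore gives a $2$-periodic distribution $D$ with $B_{\sqrt2}*D=\sum_n\delta_{2n}$. Put $E_2=\phi D$, where $\phi$ is a test function whose translates by $2\mathbb Z$ sum to one. The translates of $R=\delta_0-B_{\sqrt2}*E_2$ by $2\mathbb Z$ sum to zero. Hence $V=\sum_{n\ge0}R(\cdot-2n-1)$ has compact support, and
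$$
R=V(\cdot+1)-V(\cdot-1)=B_1*2V'.
$$
Put $E_1=2V'$ and take even parts. $\square$

### C.2. The peak

Write $e_r(y)=1/(y^2+r^2)$ and $o_r(y)=ye_r(y)$.

**Lemma 3.** *There is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$ and $0<\nu\le1/2$. There are an integer $N\ge1$ with $2^{N-1}\le1+2\log\nu/\log\alpha$, and smooth nonnegative symmetric unimodal functions $h_0,\dots,h_{N+4}$ supported in $[-6,6]$, such that:*

(i) *$e_\nu+\alpha o_\nu-\sum_kh_k$ is at least $1/40$ on $[-6,6]$, and its $p$th derivative is bounded by $C_p$ for every $p\ge0$;*

(ii) *$\|(h_0+\dots+h_J)^{\rm od}\|_1\le C\alpha2^J\log(1/\alpha)$ for $0\le J\le N$.*

*Proof.* Let $\hat r_k=2^{-k}\alpha^{(2^k-1)/2}$, and let $N$ be the first index with $\hat r_N<2\nu$. The bound on $N$ follows from $\hat r_{N-1}\ge2\nu$. Put $r_k=\hat r_k$ for $k<N$ and $r_k=\nu$ for $k\ge N$. Then
$$
r_k\le r_{k-1}/2,\qquad \alpha r_{k-1}^2/r_k\le2^{3-k}\sqrt\alpha\qquad(1\le k\le N).\tag{10}
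$$

*Step 1: decomposing the odd part.* For small $\delta$, Taylor's formula gives
$$
|(B_{\delta r}*o_r-o_r)^{(p)}(y)|\le C_p\delta^2r^2(|y|+r)^{-3-p}.\tag{11}
$$
As the difference is odd, it is at most $C\delta^2r^2|y|e_r^2$ in absolute value. On the other hand, for $y\ge0$ and $1\le k\le N$,
$$
o_{r_k}-o_{r_{k-1}}=(r_{k-1}^2-r_k^2)\,y\,e_{r_k}e_{r_{k-1}}\ge\tfrac34r_{k-1}^2\,y\,e_{r_{k-1}}^2.\tag{12}
$$
We can therefore fix an absolute $\delta\le1/4$ such that, with $d_k=\delta r_k$ for $0\le k\le N$, each function $o_{r_k}-B_{d_{k-1}}*o_{r_{k-1}}$ is nonnegative on $(0,\infty)$.

Put $\Pi_k=B_{d_k}*\dots*B_{d_N}$, $\Pi_{N+1}=\delta_0$ and
$$
v_k=\Pi_{k+1}*(o_{r_k}-B_{d_{k-1}}*o_{r_{k-1}})\qquad(1\le k\le N).
$$
For odd $v$ and $y,d>0$, we have $\int_{y-d}^{y+d}v=\int_{|y-d|}^{y+d}v$. Hence each $v_k$ is odd and nonnegative on $(0,\infty)$. Since $\Pi_{k+1}$ is supported in $[-\delta r_k,\delta r_k]$, (11) and (12) give
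$$
|v_k^{(p)}(y)|\le C_pr_{k-1}^2(|y|+r_k)^{-3-p}.\tag{13}
$$
Moreover, $\sum_{k\le N}B_{d_k}*v_k$ telescopes to $B_{d_N}*o_\nu-\Pi_0*o_1$.

Apply Lemma 2 to $u=o_\nu-B_{d_N}*o_\nu$ with $d=d_N$. By (11), $|u_k^{(p)}|\le C_p\nu^2(|y|+\nu)^{-3-p}$. Write
$$
u_k=(u_k+C\nu^2ye_\nu^2)-C\nu^2ye_\nu^2\qquad(k=1,2).
$$
For a large enough $C$, this provides four more odd functions $v_{N+1},\dots,v_{N+4}$ that are nonnegative on $(0,\infty)$ and satisfy (13). With $d_{N+1},\dots,d_{N+4}$ equal to $\pm d_N$ and $\pm\sqrt2d_N$, we obtain
$$
o_\nu=\Pi_0*o_1+\sum_{k=1}^{N+4}\operatorname{sgn}(d_k)B_{d_k}*v_k.\tag{14}
$$

*Step 2: the components.* For $k\ge1$, define
$$
h_k(y)=\frac\alpha{|d_k|}\int_{|y-d_k|}^\infty\zeta v_k.
$$
These functions are symmetric unimodal and supported in $[-3,3]$. The function $(h_k^{\rm ev})'$ is odd, so (13) with $p=0,1$ and (10) give
$$
\sum_{k\ge1}|(h_k^{\rm ev})'(y)|\le C\sum_{k\ge1}\frac{\alpha r_{k-1}^2}{r_k}|y|e_{r_k}^2\le C\sqrt\alpha\,|y|e_\nu^2.
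$$
Put
$$
H(y)=\int_{|y|}^\infty2te_\nu(t)^2\zeta(t/3)\,dt,\qquad h_0=H-\sum_{k\ge1}h_k^{\rm ev}.
$$
For small $\alpha_0$, the even function $h_0$ is nonincreasing on $[0,\infty)$. It vanishes beyond $6$, so it is nonnegative.

By (9) and (14),
$$
e_\nu+\alpha o_\nu-\sum_{k\ge0}h_k=(e_\nu-H)+\alpha\Bigl[\Pi_0*o_1+\sum_{k\ge1}\operatorname{sgn}(d_k)B_{d_k}*\{(1-\zeta)v_k\}\Bigr].
$$
The function $e_\nu-H$ is constant on $[-3,3]$, has derivatives bounded by $C_p$, and is at least $e_\nu(6)\ge1/37$ on $[-6,6]$. The bracket and its derivatives are bounded by $C_p$, by (13) and $\sum_{k\le N+4}r_{k-1}^2\le C$. This proves (i) for small $\alpha_0$.

Finally, (11) and (12) give $\|v_k\|_1\le2\log(r_{k-1}/r_k)+C$ for $k\le N$. By (9), the norm in (ii) is at most $\alpha\{2\log(1/r_J)+CJ\}$. Since $r_J\ge\hat r_J/2$, (ii) follows. $\square$

We now apply Lemma 3 to $F$. Suppose that $\omega\le\omega_0$, where $\omega_0$ is a small absolute constant. The only poles of (3) in the complex disc $|y|\le2$ are $\pm\mathrm i\omega_1$, where $\omega_1=-L^{-1}\log\rho\in[\omega,2\omega]$. Computing the residues gives
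$$
F(y)=\frac{A+\tau y/\rho}{y^2+\omega_1^2}+Q(y),\qquad A=1+O(\omega).
$$
Here $Q$ is analytic in the disc. It is bounded there by an absolute constant, because both other terms are so bounded on $|y|=2$. For $\beta>0$,
$$
\frac{\beta^2}AF(\beta y)=e_\nu(y)+\alpha o_\nu(y)+\frac{\beta^2}AQ(\beta y),\qquad \nu=\frac{\omega_1}\beta,\quad \alpha=\frac{\beta\tau}{\rho A}.
$$
Fix an absolute $\beta\le1/6$ so small that $\alpha\le\min(\alpha_0,\tau/e)$ and the last term has modulus at most $1/80$ on $[-6,6]$. Decrease $\omega_0$ so that $\nu\le1/2$. Lemma 3 then applies, with $\alpha\asymp\tau$ and
$$
N\le\log_2\Lambda+2.\tag{15}
$$

Let $G$ be what remains of $F$ after subtracting the $N+5$ components $A\beta^{-2}h_k(y/\beta)$. Then $G\ge c$ on $[-6\beta,6\beta]$, and $G=F$ elsewhere. If $\omega>\omega_0$, put $G=F$. In both cases $G\ge0$, and $|G^{(p)}|\le C_p$ on the whole circle by Lemma 3, (3) and (F2).

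### C.3. Pieces with a single scale

Call a sequence of smooth functions $f_n$ on $\mathbb R$ *tame* if the following holds after affine changes of variable. The $f_n$ are supported in $[-1,1]$ and converge in $C^\infty$ to a function $f$. For some $\delta\in(0,1)$ and all large $n$, both $f_n$ and $f$ are positive on $(-1,1)$, and $yf_n'(y)<0$ and $yf'(y)<0$ for $1-\delta\le|y|<1$.

**Lemma 4.** *If $(f_n)$ is tame, then $\limsup_nU(f_n)<\infty$.*

*Proof.* We first construct a function $W$ that absorbs small errors. Let $E$ be smooth and supported in $|y|\le1-\delta/8$, with $\|E\|_{C^{p_0+2}}\le1$. Apply Lemma 2 to $E^{\rm od}$ with a small fixed $d$, and then use (9). This gives
$$
E(y)=V_0(y)+V_1(y-d)+V_2(y-\sqrt2d).
$$
The $V_k$ are even and supported in $|y|\le1-\delta/10$. They satisfy $|V_k'(y)|\le C'|y|$, with $C'$ independent of $E$.

Choose a smooth even unimodal $w$, supported in $|y|\le1-\delta/20$, with $-w'(y)\ge C'y$ on $[0,1-\delta/10]$. Each $w+V_k$ is then even, unimodal and nonnegative. Thus
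$$
W(y)=w(y)+w(y-d)+w(y-\sqrt2d)
$$
has compact support in $(-1,1)$, and $U(W+E)\le3$ for every such $E$.

For small fixed $\eta>0$, the sequence $\tilde f_n=f_n-\eta W$ is tame with the same $\delta$. Define
$$
k_n^-(y)=\int_{-1}^y\zeta\{4(t+1)/\delta\}\tilde f_n'(t)\,dt\qquad(y\le-1+\delta/2),
$$
and extend it by reflection about $-1+\delta/2$. This function is smooth and symmetric unimodal, and it equals $\tilde f_n$ on $[-1,-1+\delta/4]$. It is at most $\tilde f_n$, since $\tilde f_n$ increases on $[-1,-1+\delta]$. Define $k_n^+$ likewise at the right end.

The functions $R_n=\tilde f_n-k_n^--k_n^+$ are nonnegative, are supported in $|y|\le1-\delta/4$, and converge in $C^\infty$ to some $R$. Convolve $R$ with a narrow smooth even unimodal kernel and replace the integral by a Riemann sum. This gives a finite sum $R^*$ of nonnegative symmetric unimodal functions, supported in $|y|\le1-\delta/8$, with $\|R-R^*\|_{C^{p_0+2}}<\eta$. For large $n$, the identity
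$$
f_n=k_n^-+k_n^++R^*+(\eta W+R_n-R^*)
$$
yields $U(f_n)\le U(R^*)+5$. $\square$

A *plateau* is a function that rises from $0$ to $1$, stays at $1$, and falls back to $0$, both ramps being affine copies of $\vartheta$. Since $\vartheta'/\vartheta\to\infty$ at $0$, the Arzelà–Ascoli theorem gives the following fact.

**(T)** Let $\phi$ be a fixed plateau. If the functions $f_n$ satisfy $|f_n^{(p)}|\le C_p'$ for all $p\ge0$ and have a common positive lower bound on the support of $\phi$, then a subsequence of $(\phi f_n)$ is tame.

### C.4. The remainder

**Lemma 5.** *The remainder $G$ of Appendix C.2 satisfies $S(G)\le C$. If $\gamma=\bar\gamma$, then $U(G)\le\log_2(1/L)+C$.*

*Proof.* It suffices to show that every sequence of remainders $G_n$ has a subsequence along which the relevant bound holds with some finite constant. We may assume that all parameters in (3) converge. We may also assume that the $G_n$, viewed as periodic functions on $\mathbb R$, converge locally in $C^\infty$ to $G_\infty$. Throughout, $n$ is large, and we omit it from $F$, $L$ and $P$.

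*Step 1: removing a zero.* The limit of the numerator of (3) is a nonzero nonnegative trigonometric polynomial of degree at most one or, if $L\to0$, a nonnegative quadratic. Thus $G_\infty$ has at most one zero $y_*$ on the limiting circle or line, and $G_\infty''(y_*)>0$. If there is no zero, omit this step.

Choose $\eta<1$ such that $G_\infty''>0$ on $I=[y_*-\eta,y_*+\eta]$. Outside $I$, we have $G_n\ge c_1$ for some $c_1>0$, using (F2) if $L\to0$. For small $\delta<\eta/2$, put
$$
k_n(y)=G_n(y_*)+\int_{y_*}^y\zeta\{(t-y_*)/\delta\}G_n'(t)\,dt
$$
on the half circle ending at $y_*+1$, and extend it by reflection about $y_*+1$.

The minimizer $y_n$ of $G_n$ in $I$ tends to $y_*$. On this half circle, $k_n$ is nonincreasing before $y_n$ and nondecreasing after it, and $k_n(y_n)=G_n(y_n)\ge0$. Cutting the circle at $y_n$ and its mirror image shows that $U(k_n)\le2$. The function $k_n$ is smooth, is constant outside $[y_*-1,y_*+3]$, and is at most $c_1/2$ if $\delta$ is small.

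Replace $G_n$ by $G_n-k_n$. The new function and its limit vanish exactly on the *gap* $[y_*-\delta,y_*+\delta]$. Elsewhere in $I$, their derivatives are nonzero and have the sign of $y-y_*$. Hence, if a plateau $\phi$ equals one near the gap, $(\phi G_n)$ is a sum of two tame sequences.

*Step 2: the case $\lim L>0$.* Rescale the circles to a common length. Write $1$ as a sum of two plateaus, one of which equals one near the gap if there is a gap. By Step 1, (T) and Lemma 4, $U(G_n)$ is bounded. This proves both assertions in this case.

From now on, $L\to0$. By (F2), there is $Y_0\ge\pi$ such that any gap lies in $(-Y_0,Y_0)$ and
$$
G_n=c_n+q_n,\qquad G_n'=F',\qquad |q_n^{(p)}(y)|\le C_p|y|^{-1-p}\qquad(Y_0\le|y|\le P/2),
$$
where $c_n\to c_\infty>0$. Below, $Y\ge Y_0$ is a large fixed number.

*Step 3: symmetric components.* Put $u=\{1-\zeta(y/Y)\}q_n$, and let $\hat u_j$ be its Fourier coefficient at frequency $jL$. Split $u$ by a smooth dyadic partition of unity. The piece at scale $R$, where $Y\le R\le P$, has $p$th derivative of $L^1$ norm at most $C_pR^{-p}$. Its Fourier coefficients are therefore at most $C_pL(1+|j|LR)^{-p}$. Summing over $j$ and then over $R$ gives
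$$
\sum_j(1+|j|L)^p|\hat u_j|\le C_p/Y.
$$

Let $\xi_1,\xi_2$ be independent and uniform on the circle, and put $s_j=\max_k|\sin(jL\xi_k)|$. For $j\ne0$, the expectation of $1/s_j$ is finite and independent of $j$. Apply Markov's inequality for each $p\ge0$, with failure probability $2^{-p-2}$. Since $P\to\infty$, we can choose $\xi_1,\xi_2$ so that each $2\xi_k$ is at distance more than $8Y$ from $0$ and
$$
\sum_{j\ne0}(1+|j|L)^p|\hat u_j|/s_j\le C_p/Y\quad\text{for all }p.
$$
In the Fourier series of $u$, substitute
$$
\sin(jLy)=\frac{\cos\{jL(y-\xi_k)\}-\cos(jL\xi_k)\cos(jLy)}{\sin(jL\xi_k)},
$$
using an index $k$ that attains $s_j$. This gives $u=u_0+u_1+u_2$, where the terms are symmetric about $0,\xi_1,\xi_2$ and $|u_k^{(p)}|\le C_p/Y$. For large $Y$, the functions $f_k=c_n/3+u_k$ are at least $c_\infty/4$.

Let $Z(y)=\zeta\{y/(2Y)\}$ and $Z_k(y)=Z(y-2\xi_k)$. Then
$$
G_n=(1-Z)f_0+\sum_{k=1}^2(1-Z-Z_k)f_k+ZG_n+\sum_{k=1}^2Z_kf_k.
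$$
The first three summands are nonnegative and symmetric. Along a subsequence, the others form at most four tame sequences. Hence $S(G_n)$ is bounded.

*Step 4: unimodal components.* Let $\gamma=\bar\gamma$ and $\Theta(y)=\vartheta(|y|-Y)\,\vartheta(P/2-1-|y|)$. Put
$$
H_0(y)=-\int_0^{|y|}\Theta(t)F'(-t)\,dt,\qquad v=-2\Theta\,(F^{\rm od})'\,1\{y>0\}.
$$
By (F3), $H_0$ is nonnegative and symmetric unimodal about $P/2$, and $v\ge0$. By (F2), $H_0\le C/Y$, $\int v\le C/Y$ and $\|v^{(p)}\|_1\le C_p$. Also,
$$
(G_n-H_0)'=(1-\Theta)G_n'-v.
$$

We fold $v$ into a bounded interval, using one component for each halving of its support. Let $z=y-Y$ and $D_k=2^k+2k^2+8k+12$, so that $D_{k-1}-D_k/2=k^2$. Let $N'$ be the first index with $D_{N'}\ge P/2-Y$. Then $N'\le\log_2P$ and $D_{N'}<P-2Y$. Starting from $v_{N'}=v$, define
$$
v_{k-1}(z)=\{(1-\theta_k)v_k\}(z)+(\theta_kv_k)(D_k-z),\qquad \theta_k(z)=\vartheta\Bigl(\frac{z-D_k/2}{k^2}\Bigr).
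$$
By induction, $v_k$ is smooth, nonnegative and supported in $[0,D_k]$, with $\int v_k=\int v$. The function
$$
H_k(z)=\int_0^z(v_{k-1}-v_k)\qquad(1\le k\le N')
$$
is nonnegative, supported in $[0,D_k]$, and symmetric unimodal about $D_k/2$. By telescoping, $\sum_{k\ge1}H_k\le\int v\le C/Y$. By Leibniz's rule, the $k$th fold multiplies the norm $\sum_{j\le p}\|v_k^{(j)}\|_1$ by at most $1+C_pk^{-2}$. Hence all derivatives of $v_0$ are bounded uniformly in $n$.

Let $R_n=G_n-\sum_{k=0}^{N'}H_k$. It equals $G_n$ on $[-Y,Y]$ and is at least $c_\infty/2$ elsewhere, provided that $Y$ is large. Its derivative is $(1-\Theta)G_n'-v_0$. It therefore has uniformly bounded derivatives and is constant on each of the two arcs $Y+13\le|y|\le P/2-2$.

Write $1$ as a sum of four plateaus with ramps of unit length, two of them having these two arcs as their supports. The products of those two with $R_n$ are symmetric unimodal. The other two plateaus have fixed shapes, so along a subsequence their products with $R_n$ form at most three tame sequences. By Lemma 4, $U(R_n)$ is bounded. Since $N'\le\log_2(1/L)+3$, the proof is complete. $\square$

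## Appendix D. Proofs

### D.1. Proof of Theorem 1

Lemma 1 with $h_0=0$ gives $S(F)\ge\log_2\Lambda-C$. Conversely, (15) and Lemma 5 give
$$
S(F)\le\log_2\Lambda+7+S(G)\le\log_2\Lambda+C.\qquad\square
$$

### D.2. Proof of Theorem 2

The components removed in Appendix C.2 are unimodal. The upper bound therefore follows from (15) and Lemma 5.

For the lower bound, let $F=\sum_kh_k$ with nonzero symmetric unimodal summands. Since $h_k\le F$ and $F(y_0)=0$, the arc on which $h_k$ is positive cannot contain $y_0$ in its interior. Cut the circle at $y_0$, and let $\xi_k\in(y_0,y_0+P)$ be the centre of $h_k$. Then $h_k$ is nondecreasing before $\xi_k$ and vanishes after $2\xi_k-y_0$.

By (F3), $F$ is strictly decreasing on $[2,P/2]$. The intervals $[\xi_k,2\xi_k-y_0]$ must therefore cover $[2,P/2]$. Each has measure $\log2$ with respect to $dy/(y-y_0)$, and those with $\xi_k\le1$ end no later than $2+\pi$. Hence the number of centres in $(1,P/2]$ is at least
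$$
\log_2\frac{P/2-y_0}{2+\pi-y_0}\ge\log_2(1/L)-2.
$$
If $\omega>1/2$, then $\Lambda\le2$ and we are done.

Otherwise, let $h_0$ be the sum of the components with centres in $(1,P/2]$. On $[-1,1]$, the arc distance to any such centre is smallest at an endpoint. Thus $h_0\le F(1)+F(-1)\le C$ almost everywhere on that interval. By Lemma 1, there are at least $\log_2\Lambda-C$ further components. $\square$

### D.3. Proof of Corollary 1

(i) By (2), $\tau/\ell\asymp|\lambda|/\varepsilon$. It follows that
$$
1/L\asymp1/\ell\asymp1+|\lambda|/\varepsilon,\qquad 1/\tau\asymp1+\varepsilon/|\lambda|,\qquad \tau\omega\asymp|\lambda|.
$$
Substitute these into $\Lambda=\log\{e/(\tau\omega)\}/\log(e/\tau)$ and apply Theorems 1 and 2.

(ii) We always have $\Lambda\le\log(e/\varepsilon)$. By (i), the stated maximum of $S$ is attained, up to $O(1)$, at $\gamma=\bar\gamma$ and $\lambda=\varepsilon$.

A constant can be added to a symmetric unimodal function without destroying either property. The maximum of $U$ is therefore attained with $\gamma=\bar\gamma$. Since $\Lambda\le1+\log(L/\varepsilon)\le L/\varepsilon$, Theorem 2 gives $U\le\log_2(1/\varepsilon)+C$. By (i), this is attained up to $O(1)$ at $\lambda=\pi/2$. $\square$

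### D.4. Proof of Theorem 3

In the stated range $\Lambda$ is large, so $\omega\le\omega_0$, $L=\ell$ and $\rho\ge1/2$. Also $(a_0+a_\pi)\ell\tau=b\asymp|\bar\beta_2|$. By (3), it suffices to show that the best $L^1$ error for $F$ has order $\tau2^{-m}\log(1/\omega)$.

For the lower bound, discard the singular parts of the components. This preserves their symmetry and does not increase the error. Let $f=\sum_{k\le m}f_k$ be what remains, with $f_k(y)=f_k(t_k-y)$. Put $\phi=\min(1,F/f)$, with $\phi=1$ where $f=0$, and
$$
h_k(y)=f_k(y)\min\{\phi(y),\phi(t_k-y)\}.
$$
The $h_k$ are symmetric, $\sum_kh_k\le F$, and $\int(f-\sum_kh_k)\le2\int(f-F)_+$. Hence
$$
\int\Bigl(F-\sum_kh_k\Bigr)\le\int(F-f)+2\int(f-F)_+=\|F-f\|_1,
$$
and Lemma 1 gives the required bound.

For the upper bound, take the representation of Appendix C.2 and replace the sum of its components $h_0,\dots,h_J$ by the even part of that sum. This preserves nonnegativity and total mass. By Lemma 5, the result has at most $N-J+C_1$ symmetric components, where $C_1$ is absolute.

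For $m\ge C_1$, take $J=\max(0,N+C_1-m)$. If $J=0$, there is no error. Otherwise $2^J\le C2^{-m}\Lambda$ by (15), and Lemma 3(ii) bounds the error by
$$
C\tau2^{-m}\Lambda\log(e/\tau)\le C\tau2^{-m}\log(1/\omega).\qquad\square
$$

### D.5. Proof of Proposition 1

Following Nagasaki et al. (2022), we compare trigonometric moments. The $p$th moment of $g$ is $\gamma\rho^{p-1}e^{-\mathrm i\lambda}e^{\mathrm ip(\mu+\lambda)}$ (Kato and Jones, 2015). Let $c_{k,p}$ be the $p$th cosine moment of $h_k$ about $\xi_k$. Then
$$
\gamma\rho^{p-1}e^{-\mathrm i\lambda}=\sum_k\pi_kc_{k,p}\,e^{\mathrm ip(\xi_k-\mu-\lambda)}\qquad(p\in\mathbb N).\tag{16}
$$

Suppose that $n(\xi_k-\xi_1)\in2\pi\mathbb Z$ for some $n\in\mathbb N$ and all $k$. Put $z=e^{-\mathrm in(\xi_1-\mu-\lambda)}$. By (16) with $p=n$ and $p=2n$, both $e^{-\mathrm i\lambda}z$ and $e^{-\mathrm i\lambda}z^2$ are real. Then $e^{-\mathrm i\lambda}$ is real, which contradicts $\bar\beta_2\ne0$.

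Suppose instead that all $c_{k,p}\ge0$. For any $\delta\in(0,\pi/2)$, Dirichlet's approximation theorem gives $p\ge1$ for which every $p(\xi_k-\mu-\lambda)$ is within $\delta$ of $2\pi\mathbb Z$. Taking arguments in (16) gives $|\lambda|\le\delta$. Hence $\lambda=0$, which is again a contradiction. $\square$
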